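\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newcommand{\PP}{{\sf P}}
\newcommand{\EE}{{\sf E}}
\newcommand{\AST}{{\rm AST}}

\title{Skewed hash functions cost one choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hong, Birget and Man bounded the average search time of a particular user of a
chained hash table in terms of the collision probability. We ask what the
collision probability guarantees when each key joins the shortest of $d$
chains. In the worst case, one of the $d$ choices is lost. For $d\geq 3$ the
usual term $\log\log n/\log d$ becomes $\log\log n/\log(d-1)$, and our upper
bound holds for every slot distribution and every load factor. For $d=2$ and
constant load factor, the longest chain has worst-case length
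$(\frac14+o(1))\log n/\log\log n$. Both bounds are attained by hash functions
whose collision probability is $(1+o(1))/n$. We prove the corresponding sharp
bounds for users with arbitrary access patterns.
\end{abstract}


\section{Introduction}

The collision probability is an attractive measure of the quality of a hash
function, because for a table with $n$ slots it can be estimated from about
$\sqrt n$ sample keys \cite{GR}, \cite{Sk}. Hong, Birget and Man \cite{HBM}
showed that it controls the search time of every user under ordinary chaining.
A standard way to shorten the chains is to give each key several choices
\cite{ABKU}. We determine how much of this improvement survives when the
collision probability is all that we know about the slot distribution.

Let $U$ be a finite key space with a probability measure $q$, let
$T=\{1,\ldots,n\}$ be the table, and let $h_1,\ldots,h_d:U\to T$ be hash
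functions. The $d$ hash values of a key are its {\it candidates}. We assume that
the candidates of a random key are independent. Let $p^{(l)}$ be the
distribution of the $l$th candidate, and put $p=\frac1d\sum_l p^{(l)}$. The
collision probability of $h_l$ is $\|p^{(l)}\|^2$, in the euclidean norm. A
common upper bound on these $d$ numbers is also a bound on $\|p\|^2$.
Logarithms are natural, and $w(S)$ stands for $\sum_{i\in S}w_i$.

A sequence $x=(x_1,\ldots,x_m)$ of independent keys is inserted. Each key goes
to the first of its candidates whose chain is shortest. (When the $p^{(l)}$ are
equal, this has the same law as breaking ties at random.) Besides the load
factor $L=m/n$ we use the {\it effective size} and the {\it effective load
factor}
$$N=\lfloor 1/\|p\|^2\rfloor \ \leq\ n, \qquad \lambda=m/N\ \geq\ L .$$
If $p$ is uniform on $N$ slots, then $\lambda$ is the average length of their
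chains. So $\lambda$ is the natural baseline for a bound in terms of $\|p\|$.

\bigskip

\noindent {\bf Notation.} \ We write $k_i(t)$ for the length of chain $i$ after
$t$ insertions. As in \cite{HBM}, a repeated key is counted each
time.\footnote{Skipping repeated keys can only shorten the chains. Indeed, if
two tables satisfy $k\leq k'$ in every slot, and the first sends a key to a slot
with $k_i=k'_i$, then so does the second.} An {\it upper set} at time $t$ is a
set of the form $\{i: k_i(t)\geq j\}$.

\begin{pro}\label{basic}
Every $S\subseteq T$ satisfies $p(S)^2\leq |S|/N$. If $d\geq2$ and $S$ is an
upper set, then the next key goes into $S$ with probability at most $p(S)^d$,
and into a given slot $i\in S$ with probability at most $3d\,p_i\,p(S)^{d-1}$.
\end{pro}
The first claim is the Cauchy-Schwarz inequality. For the others, note that a
key enters an upper set only if all its candidates lie there. By the inequality
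of the means, $\prod_l p^{(l)}(S)\leq p(S)^d$, and the product with one factor
omitted is at most $(\frac{d}{d-1}p(S))^{d-1}\leq 3p(S)^{d-1}$.

\bigskip

\noindent {\bf The search time of a user, and earlier work}

\medskip

Following \cite{HBM}, we describe a user by an {\it access pattern}
$v=(v_1,\ldots,v_n)$, where $v_i$ is the fraction of the user's accesses that go
to slot $i$. We charge each access the full length of the chain, and put
$$\AST(v,x)=\sum_{i=1}^n v_i\,k_i(m).$$
This is a cost per access; a search makes at most $d$ accesses. For $R\geq1$ let
$$\AST_R(x)=\max\{\AST(v,x)\ :\ \sqrt N\,\|v\|\leq R\}.$$
Thus $R$ limits how concentrated a user may be. For $R\geq\sqrt N$ there is no
restriction, and $\AST_R(x)$ is the length of the longest chain.

\begin{thm}\label{old} {\rm (Hong, Birget and Man \cite{HBM}).} \
Let $d=1$, $n>24$, $L>9$ and $\epsilon>0$. With probability at least
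$1-\frac{10}{9}e^{-L\epsilon^2}$,
$$\AST(v,x)\ \leq\ (1+8\epsilon)\,m\,\|v\|\,\|p\|+1 .$$
\end{thm}
In our notation this bound is about $\lambda R$, so the concentration of the
user multiplies the load.

For $d\geq2$ and uniform $p$, the longest chain has length
$L+\log\log n/\log d+O(1)$. This is due to Azar, Broder, Karlin and Upfal
\cite{ABKU} for $m=n$, and to Berenbrink, Czumaj, Steger and V\"ocking
\cite{BCSV} for all $m$. Byers, Considine and Mitzenmacher \cite{BCM} obtained
the same bound for $m=n$ when the $p_i$ are the sizes of random arcs or Voronoi
cells. Wieder \cite{Wi} assumed that every $p_i$ is within a constant factor of
$1/n$, and found how large $d$ must be to keep the table balanced for all $m$.
Los, Sauerwald and Sylvester \cite{LSS} studied a process with memory in
Wieder's model. A small collision probability implies no such pointwise bound:
$\|p\|^2=(1+o(1))/n$ allows probabilities nearly as large as $n^{-1/2}$.

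In the other direction, Bansal, Prabhu, Singla and Sundaram \cite{BPSS} showed
that the greedy rule can reach load $\Omega(\log n/\log\log n)$ when the two
candidates are the ends of a random edge of a mildly irregular graph. In that
example the candidates are strongly dependent.

\bigskip

\noindent {\bf Bounds for arbitrary slot distributions}

\medskip

With three or more choices, the factor $R$ of Theorem \ref{old} is replaced by
an additive term of order $\log\log R$, at every load factor.

\begin{thm}\label{three}
There is an absolute constant $C$ such that for all $d\geq3$, all $n$, $m$, $p$,
and all $s\geq1$,
$$\PP\left\{\AST_R(x)\leq\lambda+\frac{\log\log(R+e)}{\log(d-1)}+Cs
\ \mbox{ for all } R\geq1\right\}\ \geq\ 1-e^{-s}.$$
\end{thm}

\noindent With two choices the additive term is much larger. Put
$$G(R,\lambda)=\frac{\log R}{\log\max\{\lambda,\ (\log R)^2/\lambda\}} .$$

\begin{thm}\label{two}
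Let $d=2$, $0<\delta<1$ and $\epsilon>0$. There is $R_0$ such that for all
$R\geq R_0$ and all $n$, $m$, $p$ with $1\leq\lambda\leq(\log R)^{2-\delta}$,
$$\PP\left\{\AST_R(x)\leq\lambda+(1+\epsilon)\,G(R,\lambda)\right\}
\ \geq\ 1-\frac1{\log R}.$$
\end{thm}

\noindent Both additive terms are asymptotically sharp. This is so even for a
user chosen before the keys, and for a nearly optimal collision probability.

\begin{thm}\label{lower}
Let $d\geq2$ and $\epsilon>0$. There is $R_0$ with the following property. For
all $R\geq R_0$, $n\geq R^2$ and $1\leq L\leq(\log R)^2$, there are a
distribution $p$ with $\|p\|^2\leq(1+\epsilon)/n$ and an access pattern $v$,
uniform on at least $n/R^2$ slots, such that if $p^{(1)}=\cdots=p^{(d)}=p$ then,
with probability at least $1-\epsilon$,
$$\AST(v,x)\ \geq\ \lambda+(1-\epsilon)\cdot
\begin{cases} G(R,\lambda) & \mbox{if } d=2,\\
\log\log R/\log(d-1) & \mbox{if } d\geq3.\end{cases}$$
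\end{thm}
Repeated keys play no part in this. Any $p$ is realized by the coordinate maps
on $U=T^d\times U'$, where $U'$ carries the uniform measure and can be as large
as we like. Taking $R=\sqrt n$ in the three theorems gives:

\begin{cor}\label{max}
Fix $d\geq2$, $L\geq1$ and $c_0>1$, and let $n\to\infty$. Over all distributions
with $\|p\|\leq c_0/\sqrt n$, the worst-case length of the longest chain is,
with probability $1-o(1)$,
$$\Big(\frac14+o(1)\Big)\frac{\log n}{\log\log n}\ \mbox{ if } d=2,\qquad
(1+o(1))\frac{\log\log n}{\log(d-1)}\ \mbox{ if } d\geq3 .$$
\end{cor}

Comparing with \cite{ABKU}, we see that in the worst case $d\geq3$ skewed
choices do as well as $d-1$ uniform ones. Two skewed choices gain only a factor
4 over one uniform choice, which gives $(1+o(1))\log n/\log\log n$. In
particular, the failure of the greedy rule found in \cite{BPSS} already occurs
with independent, identically distributed candidates.

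\bigskip

\noindent {\bf Example 1}

\smallskip

Consider the user of \cite[Example 1]{HBM}, who spreads accesses evenly over a
fraction $\alpha$ of a table with $\|p\|\leq c_0/\sqrt n$. Here we may take
$R=1/\sqrt\alpha$. Theorem \ref{old} gives about $c_0L/\sqrt\alpha$. With three
choices and small $\alpha$, Theorem \ref{three} gives
$\lambda+\log_2\log(1/\alpha)+O(s)$, where $\lambda$ is at most about $c_0^2L$.
With two choices and constant $L$ and $c_0$, the worst case is asymptotic to
$\frac14\log(1/\alpha)/\log\log(1/\alpha)$ as $\alpha\to0$.

\bigskip

\noindent {\bf Example 2}

\smallskip

Let $d=2$ and $\lambda=(\log n)^{\gamma+o(1)}\geq1$, with $0\leq\gamma<2$. In
the worst case, the longest chain exceeds $\lambda$ by
$$\frac{1+o(1)}{2\max\{\gamma,\,2-\gamma\}}\cdot\frac{\log n}{\log\log n}.$$
So the excess is not monotone in the load. Its coefficient rises from $\frac14$
to $\frac12$, which it reaches at $\lambda=\log n$, and then falls back towards
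$\frac14$.

\bigskip

We now prove the three theorems. Auxiliary symbols are local to each subsection.


\section{Proofs}

\subsection{Three or more choices: Proof of Theorem \ref{three}}

As in Talwar and Wieder \cite{TW}, we start a layered induction from an
exponential tail bound. We obtain that bound by majorization, a method of
\cite{ABKU} that was applied to nonuniform slots in \cite{Wi}. The induction
itself differs from the usual one in two ways: it follows the $p$-measure of the
long chains instead of their number, and it gives exponentially larger weights
to earlier times.

For nonincreasing integer vectors $y,z$ with equal sums, write $y\preceq z$ if
each partial sum of $y$ is at most that of $z$. Let $y^{+I}$ be the vector
obtained by adding 1 to $y_I$ and sorting.

\begin{lem}\label{major} {\rm (cf.\ \cite{ABKU})} \
If $y\preceq z$ and $I\geq J$, then $y^{+I}\preceq z^{+J}$.
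\end{lem}
{\bf Proof.} \ After sorting, the coordinate of $y$ that has grown is the first
index $I'$ with $y_{I'}=y_I$. Define $J'$ likewise for $z$. The claim can fail
only if the partial sums of $y$ and $z$ agree at some $r$ with $I'\leq r<J'$. In
that case $y_r\geq z_r$. Since $y$ is constant on $[I',I]\supseteq[r,J']$, we
get $y_i\geq z_r\geq z_i$ for $r<i\leq J'$, with strict inequality at $i=J'$.
Then the partial sums at $J'$ contradict $y\preceq z$. \ \ \ $\Box$

\bigskip

\noindent Put $a=1/48$ and $S_j(t)=\{i:k_i(t)\geq j\}$.

\begin{lem}\label{tail}
If $j\geq t/N+48$, then \ $\EE|S_j(t)|\leq 8N e^{-a(j-t/N)}$.
\end{lem}
{\bf Proof.} \ Before each insertion, rank the slots by nonincreasing length,
and let $I$ be the largest rank of a candidate. The sorted vector of lengths
changes from $y$ to $y^{+I}$. If $S$ consists of the first $r\leq N$ slots, then
$$\PP\{I\leq r\mid \mbox{past}\}\ \leq\ p(S)^d\ \leq\ (r/N)^{3/2}
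\ \leq\ \tfrac12\big(r/N+r^2/N^2\big).$$
The right side is the distribution function of a rank $J\in\{1,\ldots,N\}$,
whose probabilities $\pi_i$ are at most $\frac3{2N}$. Let a second vector $z$
start at 0 and move from $z$ to $z^{+J}$ at each step. We couple the steps so
that $I\geq J$. By Lemma \ref{major}, $y\preceq z$ at all times.

The first $N$ coordinates of $z$ form the $(1+\beta)$-choice process of Peres,
Talwar and Wieder \cite{PTW}, with $\beta=\frac12$. We give a short proof of
their potential bound that is valid for every $N$. Put $w_i=a(z_i-t/N)$, so that
$\sum_{i\leq N}w_i=0$, and let $\Gamma=\frac1N\sum_{i\leq N}\cosh w_i$. Let
$w,w'$ be independent uniform samples from the list $w_1,\ldots,w_N$, and let
$\langle\cdot\rangle$ denote the average over them. In one step, $w_i/a$ changes
by at most 1, with mean $\pi_i-\frac1N$ and second moment at most $\frac5{2N}$.
By Taylor's formula,
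\begin{align*}
N\,\EE(\Delta\Gamma\mid z)&\leq a\sum_{i\leq N}(\pi_i-\tfrac1N)\sinh w_i+2a^2\Gamma\\
&=-\tfrac a4\,\langle|\sinh w-\sinh w'|\rangle+2a^2\Gamma .
\end{align*}
The equality holds because $w_J$ is distributed as $w$ or as $\min\{w,w'\}$,
with probability $\frac12$ each.

Let $\mu$ be a median of the list, and $A=\langle|\sinh w-\sinh\mu|\rangle$. A
median minimizes the mean absolute deviation, so
$\langle|\sinh w-\sinh w'|\rangle\geq A$. We claim that $|\sinh\mu|\leq2A$. By
symmetry assume $\mu>0$. For $w<\mu$ we have
$$\sinh\mu-\sinh w\ \geq\ (\mu-w)\,\frac{\sinh\mu}{2\mu}.$$
This is immediate for $-\mu\leq w\leq0$, and otherwise it follows from the fact
that $\sinh(u)/u$ increases for $u>0$. Since
$\langle(\mu-w)_+\rangle\geq\mu$, the claim follows. Therefore
$\Gamma-1\leq\langle|\sinh w|\rangle\leq3A$, and
$$N\,\EE(\Delta\Gamma\mid z)\ \leq\ -\tfrac a{12}(\Gamma-1)+2a^2\Gamma
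\ =\ -\tfrac a{24}(\Gamma-2).$$
Initially $\Gamma=1$, so $\EE\Gamma\leq2$ at all times.

The function $\phi(u)=(e^{a(u-t/N)}-1)_+$ is convex and vanishes at 0. Hence
$y\preceq z$ gives $\EE\sum_i\phi(k_i(t))\leq 2N\,\EE\Gamma\leq4N$. Each slot of
$S_j(t)$ contributes at least $\frac12e^{a(j-t/N)}$ to this sum. \ \ \ $\Box$

\bigskip

\noindent Define
$$\omega_t=e^{a(m-t)/(4N)},\qquad Z_j=\max_{0\leq t\leq m}\ \omega_t\,p(S_j(t)).$$
Note that $\sum_{t=1}^m\omega_t^{-1}\leq KN$, where $K=1+4/a$.

\begin{lem}\label{layer}
There is an absolute constant $C_0$ such that
$\EE Z_j^2\leq C_0e^{-a(j-\lambda)}$ for $j\geq\lambda+48$. Moreover, for all
integers $j\geq0$ and all $\epsilon>0$,
$$\EE\big[Z_{j+1}\,{\bf 1}(Z_j\leq\epsilon)\big]\leq3dK\epsilon^{d-1},\qquad
\EE\big[|S_{j+1}(m)|\,{\bf 1}(Z_j\leq\epsilon)\big]\leq KN\epsilon^d .$$
\end{lem}
{\bf Proof.} \ The sets $S_j(t)$ grow with $t$. Grouping the times according to
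$u=\lfloor(m-t)/N\rfloor$ and using Proposition \ref{basic}, we get
$$Z_j^2\ \leq\ \sum_{0\leq u\leq\lambda}e^{a(u+1)/2}\,|S_j(m-uN)|/N .$$
By Lemma \ref{tail}, the $u$th term has expectation at most
$8e^{-a(j-\lambda)}e^{a(1-u)/2}$. Summing proves the first claim.

Since $S_{j+1}(0)$ is empty and $\omega_t$ decreases,
$$Z_{j+1}\ \leq\ \sum_{t=1}^m\omega_t\,\big[p(S_{j+1}(t))-p(S_{j+1}(t-1))\big].$$
The event $Z_j\leq\epsilon$ implies the event
$p(S_j(t-1))\leq\epsilon/\omega_t$, which depends only on the first $t-1$ keys.
On the latter event, Proposition \ref{basic} bounds the conditional expectation
of the bracket by
$$\sum_i p_i\cdot3d\,p_i\,(\epsilon/\omega_t)^{d-1}
\ \leq\ \frac{3d}{N}\,\epsilon^{d-1}\,\omega_t^{-2}.$$
Here we used $d\geq3$. On the same event, $|S_{j+1}|$ grows at step $t$ with
probability at most $\epsilon^d\omega_t^{-1}$. Summing over $t$ gives the other
two claims. \ \ \ $\Box$

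\bigskip

\noindent {\bf Proof of Theorem \ref{three}.} \
Let $\theta=d-1$ and $B=s+C_1$, where $C_1$ is a large absolute constant. Put
$$j_0=\lceil\lambda+48(3B+2)\rceil,\qquad
\epsilon_r=\exp(-\theta^r-r-B)\quad(r\geq0).$$
Lemma \ref{layer} and Markov's inequality give
$\PP\{Z_{j_0}>\epsilon_0\}\leq C_0e^{-B}$, and
\begin{align*}
\PP\{Z_{j_0+r}\leq\epsilon_r,\ Z_{j_0+r+1}>\epsilon_{r+1}\}
&\leq3dKe^{1-(d-2)(r+B)}\leq 9eKe^{-r-B},\\
\PP\{Z_{j_0+r}\leq\epsilon_r,\ |S_{j_0+r+1}(m)|>N\epsilon_r^2\}
&\leq K\epsilon_r\leq Ke^{-r-B}.
\end{align*}
For large $C_1$ all these probabilities add up to at most $e^{-s}$. Outside the
corresponding events, $|S_{j_0+r+1}(m)|\leq N\epsilon_r^2$ for every $r\geq0$.
If $\sqrt N\|v\|\leq R$, the Cauchy-Schwarz inequality then gives
$$\AST(v,x)=\sum_{j\geq1}v(S_j(m))\ \leq\ j_0+\sum_{r\geq0}\min\{1,Re^{-\theta^r}\}.$$
Let $r_0=\lceil\log\log(R+e)/\log\theta\rceil$. The term with $r=r_0+i$ is at
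most $e^{-i}$, so the last sum is at most $r_0+2$. \ \ \ $\Box$


\subsection{Two choices: Proof of Theorem \ref{two}}

We follow the slots that lie above a barrier rising at constant speed, and we
shrink their measure by repeatedly shifting the barrier upwards. The size of a
shift depends on the part of $\|p\|^2$ that comes from one range of values of
$p_i$. These ranges overlap little, so most shifts are small.

Put $a_i=\sqrt N\,p_i$, so that $\sum_i a_i^2\leq1$. Let $\nu_i(t)$ be $N$ times
the conditional probability that key $t+1$ goes to slot $i$, given the first $t$
keys. By Proposition \ref{basic}, every upper set $S$ at time $t$ satisfies
\begin{equation}\label{rates}
\sum_{i\in S}\nu_i(t)\leq a(S)^2,\qquad \nu_i(t)\leq6\,a_i\,a(S)\quad(i\in S).
\end{equation}
Define $\eta\in[0,1)$ by \ $1-\eta=\max_{S\neq\emptyset}a(S)^2/|S|$.

\begin{lem}\label{flat}
There is $a_*>0$ such that the sum of $a_i^2$ over all $i$ with
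$a_i\notin[a_*/2,\,2a_*]$ is at most $4\eta$.
\end{lem}
{\bf Proof.} \ Let $S$ attain the maximum, and put $a_*=a(S)/|S|$. Then
$\|a-a_*{\bf 1}_S\|^2=\|a\|^2-(1-\eta)\leq\eta$. If $a_i\notin[a_*/2,2a_*]$,
then coordinate $i$ of $a-a_*{\bf 1}_S$ has absolute value at least $a_i/2$.
\ \ \ $\Box$

\bigskip

Let $\ell=\log R$, which we assume to be large in terms of $\delta$ and
$\epsilon$. Put
$$B=e^{(\log\ell)^2},\qquad Q=\frac{\ell}{(\log\ell)^2},\qquad
c=1-\frac\eta2+\frac Q\lambda .$$
Then $B$ exceeds any fixed power of $\ell$. Also $c\geq\frac12$ and
$c\lambda\leq\ell^2$. For real $y\geq0$, the set above the barrier is
$$V_y(t)=\{i\ :\ k_i(t)\geq y+ct/N\}.$$

\begin{lem}\label{barrier}
Fix weights $w_i\geq0$ and numbers $\kappa>1$, $W>0$ and $y,f,g\geq0$. Call a
time $t$ {\em regular} if $w(V_y(t))\leq W$ and every upper set
$S\subseteq V_y(t)$ satisfies
$$\sum_{i\in S}w_i\,\nu_i(t)\ \leq\ c\,\big(w(S)/\kappa+f\big).$$
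Let $\psi(z)=\kappa^{\min\{z-1,\,g\}}\,{\bf 1}(z\geq1)$, let
$\phi(z)=\int_{-\infty}^z\psi$, and put
$$\Phi(t)=\sum_i w_i\,\phi(k_i(t)-y-ct/N).$$
Then the probability that all $t<m$ are regular and
$\max_{t\leq m}\Phi(t)>\ell^4(W+f\kappa^g)$ is at most $\ell^{-2}$.
\end{lem}
{\bf Proof.} \ Let $t$ be regular, and put $z_i=k_i(t)-y-c(t+1)/N$. Since $\psi$
is nondecreasing,
$$N\,\EE\big(\Phi(t+1)-\Phi(t)\mid\mbox{past}\big)\ \leq\
\sum_i w_i\nu_i(t)\,\psi(z_i+1)-c\sum_i w_i\,\psi(z_i).$$
For $0\leq u<\kappa^g$, the set $\{i:\psi(z_i+1)>u\}$ is an upper set contained
in $V_y(t)$. Integrating the regularity condition over $u$, we bound the first
sum by
$$\frac c\kappa\sum_i w_i\,\psi(z_i+1)+cf\kappa^g .$$
Moreover, $\psi(z+1)\leq\kappa\psi(z)+\kappa\,{\bf 1}(z\geq0)$. So the expected
increment of $\Phi$ is at most $\beta=c(W+f\kappa^g)/N$.

Consequently $\Phi(t)+(m-t)\beta$, stopped at the first time that is not
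regular, is a nonnegative supermartingale. Its initial value is
$m\beta\leq\ell^2(W+f\kappa^g)$. The maximal inequality finishes the proof.
\ \ \ $\Box$

\bigskip

Let ${\cal E}(y,b)$ be the event that $a(V_y(t))\leq b$ for all $t\leq m$. We
say that an event ${\cal E}$ {\it leads to} ${\cal E}'$ if
$\PP({\cal E}\setminus{\cal E}')\leq2\ell^{-2}$. For $b>0$ put
$$\sigma(b)=\sum\big\{a_i^2\ :\ B^{-2}/b\leq a_i\leq B^2/b\big\}.$$

\begin{lem}\label{fast}
If $2\leq\kappa\leq\ell^2$ and $\sigma(b)\leq c/(12\kappa)$, then
${\cal E}(y,b)$ leads to ${\cal E}(y+g+2,\,b/B)$, where
$g=\log(B\ell^5)/\log\kappa$.
\end{lem}
{\bf Proof.} \ Take $w_i=a_i\,{\bf 1}(a_i\leq B^2/b)$. Since $\sum a_i^2\leq1$,
every set $S$ has $a(S)\leq w(S)+b/B^2$. Suppose that ${\cal E}(y,b)$ holds, and
let $S\subseteq V_y(t)$ be an upper set. Apply the first bound in (\ref{rates})
to the slots with $a_i<B^{-2}/b$, and the second bound to the others. This gives
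$$\sum_{i\in S}w_i\nu_i(t)\ \leq\ \frac{a(S)^2}{B^2b}+6\sigma(b)\,a(S)
\ \leq\ \big(B^{-2}+6\sigma(b)\big)\,a(S)\ \leq\ \frac c\kappa\,a(S).$$
So all times are regular, with $W=b$ and $f=b/B^2$. For $z\geq g+2$ we have
$\phi(z)\geq\kappa^g=B\ell^5$. Outside the exceptional event of Lemma
\ref{barrier} we therefore have, for all $t$,
$$a(V_{y+g+2}(t))\ \leq\ \frac b{B^2}+\ell^4\Big(\frac b{B\ell^5}+\frac b{B^2}\Big)
\ \leq\ \frac bB. \qquad\Box$$

\noindent The next lemma uses a larger shift, but needs no assumption on
$\sigma(b)$.

\begin{lem}\label{slow}
${\cal E}(y,b)$ leads to the event that ${\cal E}(y+Q,\,b/B)$ holds and
\begin{equation}\label{square}
\sum_i\big(k_i(m)-y-2-c\lambda\big)_+^2\ \leq\ \ell^{10}b^2 .
\end{equation}
\end{lem}
{\bf Proof.} \ Let $X$ count the times $t<m$ at which $a(V_y(t))\leq b$ and key
$t+1$ goes into $V_y(t)$. By (\ref{rates}), $\EE X\leq\lambda b^2$. Hence
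$X\leq\ell^4b^2$ except with probability $\ell^{-2}$. A slot of $V_{y+1}(t)$
already belonged to $V_y$ just before it received its latest key. So on
${\cal E}(y,b)$ we have $|V_{y+1}(t)|\leq X$ for all $t$.

Let $\kappa=1+Q/\lambda$. Then $(1-\eta)\kappa\leq c$, so by (\ref{rates}) every
upper set satisfies $\sum_{i\in S}\nu_i(t)\leq c|S|/\kappa$. We apply Lemma
\ref{barrier} with $y+1$ in place of $y$, and with $w_i=1$, $W=\ell^4b^2$, $f=0$
and $g=m$. It shows that ${\cal E}(y,b)$ leads to the event
$$\sum_i\phi(k_i(t)-y-1-ct/N)\ \leq\ \ell^8b^2\quad\mbox{for all } t\leq m .$$
For the arguments $z\geq1$ that can occur here,
$\phi(z)=\int_1^z\kappa^{u-1}du$. Also,
$$1/\log\kappa\ \leq\ 1+\lambda/Q\ \leq\ 2\,\ell^{1-\delta}(\log\ell)^2 .$$
Thus each slot of $V_{y+Q}(t)$ contributes at least $\kappa^{Q-3}\geq B^3$ to
the sum. It follows that $a(V_{y+Q}(t))^2\leq|V_{y+Q}(t)|\leq b^2/B^2$. Finally,
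$\phi(z)\geq\frac12(\log\kappa)(z-1)_+^2\geq\ell^{-2}(z-1)_+^2$, which gives
(\ref{square}). \ \ \ $\Box$

\bigskip

\noindent {\bf Proof of Theorem \ref{two}.} \
Let $D=\max\{\lambda,\ell^2/\lambda\}$, so that $\ell\leq D\leq\ell^2$. Put
$$\kappa_1=\begin{cases}D/(\log\ell)^6&\mbox{if }\eta\lambda\leq\ell,\\
\ell/(\log\ell)^6&\mbox{if }\eta\lambda>\ell.\end{cases}$$
In the first case $\eta\leq\min\{1,\ell/\lambda\}$ and
$c\geq\max\{1,\ell/\lambda\}/(\log\ell)^2$, so that
$\eta/c\leq\ell(\log\ell)^2/D$. In the second case we use $\eta/c\leq2$. In both
cases,
\begin{equation}\label{budget}
\eta\kappa_1/c\ \leq\ \ell/(\log\ell)^4 .
\end{equation}

Let $b_r=\sqrt N\,B^{-r}$ and $r_*=\lceil Q\rceil+1$. Since $Q\log B=\ell$, we
have $b_{r_*}\leq\sqrt N/(RB)$. A number belongs to at most five of the
intervals $[B^{-2}/b_r,\,B^2/b_r]$, so $\sum_r\sigma(b_r)\leq5$. At most five of
these intervals meet $[a_*/2,2a_*]$. By Lemma \ref{flat}, the sum of
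$\sigma(b_r)$ over the other indices is at most $20\eta$.

The event ${\cal E}(0,b_0)$ always holds. For $r=0,\ldots,r_*-1$ we pass from
$b_r$ to $b_{r+1}$ by the first of the following rules that applies. The choice
of rule is not random.

\smallskip

\noindent {\bf (1)} \ If $\sigma(b_r)\leq c/(12\kappa_1)$, use Lemma \ref{fast}
with $\kappa=\kappa_1$. The shift is $\log B/\log\kappa_1+O(1)$. These shifts
total at most $\ell/\log\kappa_1+O(Q)$.

\smallskip

\noindent {\bf (2)} \ If $\sigma(b_r)\leq1/48$, use Lemma \ref{fast} with
$\kappa=2$. The shift is $O((\log\ell)^2)$. This rule is used at most
$5+240\,\eta\kappa_1/c$ times, so by (\ref{budget}) these shifts total $O(Q)$.

\smallskip

\noindent {\bf (3)} \ Otherwise use Lemma \ref{slow}. This happens at most 240
times, and each shift is $Q$.

\smallskip

\noindent We arrive at ${\cal E}(y,b_{r_*})$ with
$y\leq\ell/\log\kappa_1+O(Q)$. One more use of Lemma \ref{slow} gives
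(\ref{square}) for this $y$ and $b=b_{r_*}$. The total probability of failure is
at most $2(r_*+1)\ell^{-2}\leq1/\ell$. If there is no failure, then by the
Cauchy-Schwarz inequality every $v$ with $\sqrt N\|v\|\leq R$ satisfies
$$\AST(v,x)\ \leq\ y+2+c\lambda+\|v\|\,\ell^5b_{r_*}
\ \leq\ \lambda-\frac{\eta\lambda}2+\frac{\ell}{\log\kappa_1}+O(Q).$$
If $\eta\lambda>\ell$, the right side is less than $\lambda$. Otherwise it is at
most $\lambda+(1+o(1))\,\ell/\log D$, and $\ell/\log D=G(R,\lambda)$.
\ \ \ $\Box$


\subsection{A distribution that attains the bounds: Proof of Theorem \ref{lower}}

We add to an almost uniform table a tower of smaller and smaller layers, whose
slots are more and more likely. Each layer lifts the next one a step above
itself. Raising the load on shrinking sets in stages is a familiar plan (see the
lower bound in \cite{ABKU}). Here the layers must be chosen so that the whole
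tower hardly changes $\|p\|^2$.

Let $\ell=\log R$. Asymptotic notation refers to $R\to\infty$ with $d$ fixed,
uniformly in $n$ and $L$. Put
$$\zeta=\begin{cases}\dfrac{\min\{1,\ell/L\}}{\ell(\log\ell)^2}&\mbox{if }d=2,\\[2mm]
\ell^{-3}&\mbox{if }d\geq3,\end{cases}
\qquad A=\frac{2^{d-1}(\log\ell)^2}{L\,\zeta^{1+d/2}} .$$
Since $1\leq L\leq\ell^2$, we have $\zeta\geq\ell^{-3}$, $\ell\zeta=o(1)$ and
$\ell\leq A\leq\ell^{10d}$. Define
$$u_1=\ell^{10d},\qquad u_{j+1}=A\,u_j^{d-1}.$$
Let $J$ be the largest index with $u_J\leq R$; then $1\leq J\leq\ell$.

Choose disjoint sets $T_1,\ldots,T_J\subseteq T$ with
$|T_j|=\lceil n/u_j^2\rceil\leq2n/u_j^2$, and put
$$p_i=\sqrt\zeta\,u_j/n\qquad(i\in T_j).$$
These probabilities exceed $1/n$, and their total is at most $4/u_1$. Spread the
remaining probability evenly over the set $T_0$ of all other slots. Then
$\frac1{2n}\leq p_i\leq\frac1n$ on $T_0$. Using also $n\geq e^{2\ell}$, we get
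\begin{equation}\label{norm}
\|p\|^2\leq\frac{1+2\ell\zeta}{n},\qquad \lambda=L+O(\ell\zeta L).
\end{equation}
Let $v$ be uniform on $T_J$, which has at least $n/R^2$ slots.

Divide the keys into an initial part of $m_0=m-J\lceil\zeta m\rceil$ keys,
called stage 0, and stages $1,\ldots,J$ of $\lceil\zeta m\rceil$ keys each. Put
$H=\max\{0,\lfloor m_0/n\rfloor-2\}$. Let $F_j$ be the set of slots of $T_j$
whose length at the end of stage $j$ is at least $H+j$.

\begin{lem}\label{ground}
With probability $1-o(1)$ we have \ $p(F_0)\geq1/(2\ell^5)$.
\end{lem}
{\bf Proof.} \ If $H=0$ then $F_0=T_0$, so assume $H>0$. The expected number of
keys with a candidate outside $T_0$ is at most $4dm/u_1=o(n)$. For $i\in T_0$,
the length $k_i(m_0)$ is at most the number of occurrences of $i$ as a
candidate, which is binomial with mean at most $dL$. By Markov's inequality,
with probability $1-o(1)$,
$$\sum_{i\in T_0}k_i(m_0)\geq m_0-n\qquad\mbox{and}\qquad
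\sum_{i\in T_0}k_i(m_0)^2\leq n\ell^5 .$$
Then the slots of $F_0$ hold at least $m_0-n-Hn\geq n$ keys. The Cauchy-Schwarz
inequality gives $|F_0|\geq n/\ell^5$. \ \ \ $\Box$

\begin{lem}\label{tower}
With probability $1-o(1)$ we have \ $|F_j|\geq(1-\ell^{-3})|T_j|$ for all
$1\leq j\leq J$.
\end{lem}
{\bf Proof.} \ Let ${\cal G}_0$ be the event of Lemma \ref{ground}. For $j\geq1$
let ${\cal G}_j$ be the event that $|F_j|\geq(1-\ell^{-3})|T_j|$.

Fix a stage $j\geq1$ and a slot $i\in T_j\cup\cdots\cup T_J$. Say that a key of
stage $j$ {\it pushes} $i$ if its first candidate is $i$ and its other
candidates lie in $F_{j-1}$. By the tie rule, such a key goes to slot $i$
whenever chain $i$ is shorter than $H+j$. Given the earlier stages, the number
of pushes is binomial, with mean at least
$$L\,\zeta^{3/2}\,u_j\ p(F_{j-1})^{d-1}.$$
If $j=1$ and ${\cal G}_0$ holds, this mean is at least $\ell^3$. Since
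$H\leq\ell^2$, the Chernoff bound shows that there are at least $H+1$ pushes,
except with probability $e^{-\ell^3/8}$. If $j\geq2$ and ${\cal G}_{j-1}$ holds,
then $p(F_{j-1})\geq\sqrt\zeta/(2u_{j-1})$. By the choice of $A$, the mean is
then at least $(\log\ell)^2$. So there is at least one push, except with
probability $e^{-(\log\ell)^2}$.

A slot of $T_j$ that is pushed $H+1$ times in stage 1, and once in each of the
stages $2,\ldots,j$, belongs to $F_j$. Hence, for $i\in T_j$,
$$\PP\big({\cal G}_0\cap\cdots\cap{\cal G}_{j-1}\cap\{i\notin F_j\}\big)
\ \leq\ \ell\,e^{-(\log\ell)^2}.$$
By Markov's inequality, ${\cal G}_j$ is the first of the events to fail with
probability at most $\ell^4e^{-(\log\ell)^2}$. The sum of these bounds over
$1\leq j\leq J$ is $o(1)$. \ \ \ $\Box$

\bigskip

\noindent {\bf Proof of Theorem \ref{lower}.} \
By Lemma \ref{tower} and (\ref{norm}), with probability $1-o(1)$,
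$$\AST(v,x)\ \geq\ (1-\ell^{-3})(H+J)\ \geq\ \lambda+J-O(1+\ell\zeta L).$$

If $d=2$, then $\ell\zeta L\leq\ell/(\log\ell)^2=o(G(R,\lambda))$ and
$A=2(\log\ell)^6\max\{L,\ell^2/L\}$. From $u_1A^J=u_{J+1}>R$ and
$\lambda=(1+o(1))L$ we get
$$J\ \geq\ \frac{\ell-20\log\ell}{\log A}\ =\ (1-o(1))\,G(R,\lambda).$$

If $d\geq3$, then $\ell\zeta L\leq1$ and
$\log(Au_{j+1})\leq(d-1)\log(Au_j)$. Therefore
$\ell<\log u_{J+1}\leq20d\,(d-1)^J\log\ell$, which gives
$J\geq(1-o(1))\log\ell/\log(d-1)$. \ \ \ $\Box$

\bigskip

\noindent {\bf Remark.} \ Theorem \ref{two} does not extend to
$\lambda\geq(\log R)^2$. To see this, let $\|p\|^2=1/N$, where one slot has
probability close to $N^{-1/2}$ and the rest is spread over a very large table.
That slot receives every key whose two candidates both point to it. So its
length exceeds $\lambda+\sqrt\lambda$ with probability bounded away from 0, and
for $R=\sqrt N$ the term $\sqrt\lambda$ is much larger than $G(R,\lambda)$.

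The proofs of the upper bounds work for every way of breaking ties. The lower
bound uses the stated rule, or equivalently random tie-breaking. We have not
determined the sharp constants for tie rules that know $p$.

\end{document}
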